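\documentclass[a4paper]{scrartcl}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Closed Formula for the Limiting Spectral Distributions of Products and Sums of Two Unitarily Invariant Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting spectra of products and sums of independent unitarily invariant random matrices are free convolutions, which are normally described by implicit equations. We give a closed formula for the free multiplicative convolution of any two probability measures on the half-line, and for the free additive convolution of any two on the line. Away from atoms, the distribution function equals that of the classical convolution plus a double integral, whose kernels are explicit in the two Stieltjes transforms. In general the integral is taken in the sense of Abel. It converges absolutely at almost every point for compactly supported measures, and at every point for measures with finite entropy and a finite logarithmic moment. In the latter class the squared norm of the kernel is the free entropy minus the Shannon entropy, up to an additive constant. For this class we deduce a sharp bound on the distance between free and classical convolution and a sharp logarithmic Hardy--Littlewood--Sobolev inequality for free sums. Finally, for products of any number of factors with finite spectra, we write the density outside a finite set as a single logarithmic integral.
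\end{abstract}

\section{Introduction}

The subject of this paper is the limiting distribution of the squared singular values of a product
\begin{equation}\label{product}
Y_r=B_rW_{r-1}B_{r-1}\cdots W_1B_1,
\end{equation}
in which the \(W_j\) are independent Haar distributed unitary matrices of dimension \(n\), and the \(B_j\) are \(n\times n\) matrices independent of them. We only require that the eigenvalue distribution of \(B_j^{\ast}B_j\) converges weakly, almost surely, to a nonrandom probability measure \(\mu_j\). Gaussian and truncated unitary factors are special cases. By the work of Voiculescu \cite{V87,V91}, extended to unbounded supports in \cite{BV93}, the eigenvalue distribution of \(Y_r^{\ast}Y_r\) tends to the free multiplicative convolution \(\mu_1\boxtimes\cdots\boxtimes\mu_r\). Sums of randomly rotated Hermitian matrices lead in the same way to the free additive convolution \(\boxplus\).

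Explicit densities are known for particular families, above all the Fuss--Catalan distributions, which belong to Gaussian factors \cite{BP,HM,PZ}. For mixed products of Gaussian and truncated unitary matrices with at least two Gaussian factors, Neuschel \cite{Neu} obtained the representation
\begin{equation}\label{Neuschel}
\frac{d\mu}{dx}(x)=\frac{1}{2\pi^2x}\,\Re\int_{\gamma}\log\left(1-x\frac{Q(t)}{P(t)}\right)dt,
\end{equation}
where \(\gamma\) bounds a sector. His argument uses two special properties of the Stieltjes transform
\[F_\mu(z)=\int\frac{d\mu(y)}{z-y}.\]
The function \(w=zF_\mu(z)\) has to solve a polynomial equation \(P(w)=zQ(w)\), and for positive \(z\) this equation has to have exactly two roots in a fixed sector.

For general measures the standard descriptions are implicit. One either inverts analytic functions to form \(S\)- or \(R\)-transforms and then inverts again, or one solves the fixed point equations of subordination \cite{Biane,BB}. The formula of Haagerup and M\"oller \cite{HM} for fractional moments and the contour integral algorithm of Cortinovis and Ying \cite{CY} both go through inverse functions. Arizmendi and Johnston \cite{AJ} and Belius, Concetti and Genovese \cite{BCG} found variational formulas for the logarithmic potential at real points beyond the support. Closest to the present work is a theorem of Hein\"avaara \cite{Hei} on the additive convolution of compactly supported measures. It represents the difference between classical and free convolution, tested against a smooth function, by the fourth derivative of that function and a positive measure in the plane. This measure is expressed through an identity for Hermitian matrices.

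Our aim is a formula that gives the distribution function itself, inside the spectrum, for products as well as sums, and without assumptions on the two measures. For \(u,v\) in the upper half-plane \(\HH\) we put
\begin{equation}\label{kernel}
K_\mu(u,v)=\log\bigl(1-(u-v)F_\mu(u)\bigr)+\int_v^uF_\mu(s)\,ds,
\end{equation}
with the branch that vanishes for \(u=v\). For real \(u,v\) we take boundary values. Let \(\mu\circledast\nu\) and \(\mu\ast\nu\) be the laws of the product and of the sum of independent random variables with laws \(\mu\) and \(\nu\). The main result, Theorem \ref{main} in Section 2, is that for \(x>0\)
\begin{equation}\label{intromult}
(\mu\boxtimes\nu)((x,\infty))=(\mu\circledast\nu)((x,\infty))+\frac{1}{4\pi^3}\,\Im\iint_{\R^2}K_\mu(u,v)\,K_\nu\Bigl(\frac xv,\frac xu\Bigr)\frac{du\,dv}{(u-v)^2},
\end{equation}
and that, with the same kernel, for real \(x\)
\begin{equation}\label{introadd}
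(\mu\boxplus\nu)((x,\infty))=(\mu\ast\nu)((x,\infty))+\frac{1}{4\pi^3}\,\Im\iint_{\R^2}K_\mu(u,v)\,K_\nu(x-v,x-u)\frac{du\,dv}{(u-v)^2}.
\end{equation}
No function is inverted and no equation is solved. With the integrals taken in the sense of Abel, the formulas hold for all measures and every \(x\) that is an atom of neither convolution. For compactly supported measures the integrals converge absolutely at almost every \(x\). For such measures Theorem \ref{contour} also gives the logarithmic potential at nonreal points as an integral of an analytic function over a pair of circles.

In Section 3 we show that \(\mu\mapsto K_\mu\) has a Plancherel formula. Suppose that \(\mu\) has a finite logarithmic moment and a density \(f\) with finite Shannon entropy \(H(\mu)=-\int f\log f\). Theorem \ref{plancherel} states that
\begin{equation}\label{delta}
\frac1{4\pi^2}\iint_{\R^2}\frac{|K_\mu(u,v)|^2}{(u-v)^2}\,du\,dv=\delta(\mu):=\iint\log|x-y|\,d\mu(x)\,d\mu(y)-H(\mu)+\log2\pi.
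\end{equation}
Up to an additive constant, \(\delta(\mu)\) is the free entropy of \(\mu\) minus its Shannon entropy. For two such measures, Theorem \ref{inequalities} shows that \eqref{intromult} and \eqref{introadd} converge absolutely everywhere, and that the distribution functions of the free and the classical convolution differ by at most
\[\frac1\pi\sqrt{\delta(\mu)\,\delta(\nu)}.\]
The constant \(1/\pi\) is optimal. The same theorem shows that the sharp logarithmic Hardy--Littlewood--Sobolev inequality on the line \cite{CL,Beckner} remains true, with the same constant, when independence is replaced by freeness.

In Section 4 we return to \eqref{product} with an arbitrary number of factors. Theorem \ref{many} gives a density formula of the type \eqref{Neuschel} for all finitely supported \(\mu_1,\ldots,\mu_r\), outside an explicit finite set. It needs no hypothesis on the location of roots.

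\section{Distribution of products and sums of two matrices with arbitrary spectra}

We treat two cases in parallel.
\begin{itemize}
\item[(M)] The probability measures \(\mu,\nu\) live on \([0,\infty)\), and \(\sigma_z(y)=z/y\), \(\Delta=\mu\boxtimes\nu-\mu\circledast\nu\).
\item[(A)] The probability measures \(\mu,\nu\) live on \(\R\), and \(\sigma_z(y)=z-y\), \(\Delta=\mu\boxplus\nu-\mu\ast\nu\).
\end{itemize}
Let \(a,b\) be free self-adjoint operators with distributions \(\mu,\nu\), affiliated with a von Neumann algebra with a faithful normal tracial state \(\tau\). The free convolutions are the distributions of \(a^{1/2}ba^{1/2}\) and \(a+b\). We write \(\D\) for the unit disc and \(m\) for normalized arc length on its boundary. The facts on Hardy spaces that we use can be found in \cite{Duren}.

We first write the kernel in a form that shows its symmetry. Let \(\mu\) be a probability measure on the Riemann sphere, and let \(u\neq v\) lie in an open disc \(\Omega\) of the sphere with \(\mu(\Omega)=0\). A M\"obius map \(q\) with pole \(u\) and zero \(v\) sends the complement of \(\Omega\) onto a compact Euclidean disc that omits \(0\). With any branch of the logarithm on that disc we set
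\begin{equation}\label{invariantkernel}
K_\mu(u,v)=\log\int q\,d\mu-\int\log q\,d\mu,\qquad K_\mu(u,u)=0.
\end{equation}
The value does not depend on the branch or on the normalization of \(q\). It does not depend on \(\Omega\) either, because the logarithm is only used on the convex hull of \(q(\supp\mu)\). The function \(K_\mu\) is holomorphic on \(\Omega\times\Omega\). For a M\"obius map \(g\) and the image measure \(g\mu\) we have
\begin{equation}\label{invariance}
K_{g\mu}(gu,gv)=K_\mu(u,v),
\end{equation}
and the form \(du\,dv/(u-v)^2\) is invariant under \(g\) as well.

For \(\mu\) on \(\R\), the choice \(\Omega=\HH\) and \(q(y)=(y-v)/(y-u)\) gives \eqref{kernel}. In this case we can also write
\[K_\mu(u,v)=\log(h(u)+v)-\log(h(u)+u)+\ell(u)-\ell(v),\]
where \(h(u)=1/F_\mu(u)-u\) and \(\ell(u)=\int\log\frac{u-y}{|i-y|}\,d\mu(y)\), and all arguments lie in \([0,\pi]\). The functions \(h\), \(\ell\) and \(-F_\mu\) have nonnegative imaginary parts, so they have finite nontangential limits almost everywhere. Hence \(K_\mu\) has a finite nontangential limit at almost every \((u,v)\in\R^2\). This is the meaning of \(K_\mu\) at real arguments.

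For a normal contraction \(X\), let \(\widetilde K_X\) be the kernel on \(\D\times\D\) of the distribution of \(1/X\). It corresponds to \(q=(1-vX)/(1-uX)\), and the principal logarithm can be used. We define coefficients by
\[\frac{1}{u-v}\log\tau\left(\frac{1-vX}{1-uX}\right)=\sum_{j,k\geq0}c_{jk}(X)u^jv^k,\qquad\frac{\widetilde K_X(u,v)}{u-v}=\sum_{j,k\geq0}d_{jk}(X)u^jv^k.\]
They are real polynomials in the moments of \(X\). Expanding \(\tau(\log q)\), and letting \(v\to u\) in the first series, we find
\begin{equation}\label{cd}
d_{jk}(X)=c_{jk}(X)-\frac{\tau(X^{j+k+1})}{j+k+1},\qquad\sum_{j+k=n-1}c_{jk}(X)=\tau(X^n).
\end{equation}
Thus the \(d_{jk}\) with \(j+k=n-1\) sum to zero. Together with \eqref{invariance} this shows that every kernel vanishes to second order on the diagonal.

The algebraic input is the following consequence of Voiculescu's multiplication theorem and Lagrange inversion. Bilinear identities of this kind occur in the enumeration of factorizations of a cycle \cite{GJ}, and the additive argument in \cite[Section 4]{Hei} also starts from an identity for moments.

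\begin{theorem}\label{moments}
Let \(X,Y\) be free normal contractions. For \(n\geq1\) we have
\begin{align}
\tau((XY)^n)&=n\sum_{j+k=n-1}c_{jk}(X)c_{kj}(Y),\label{momc}\\
\tau((XY)^n)-\tau(X^n)\tau(Y^n)&=n\sum_{j+k=n-1}d_{jk}(X)d_{kj}(Y).\label{momd}
\end{align}
\end{theorem}

\begin{proof}
Put \(\psi_X(u)=\sum_{n\geq1}\tau(X^n)u^n\) and \(\eta_X=\psi_X/(1+\psi_X)\). Since \(\Re(1+2\psi_X)>0\), the function \(\eta_X\) maps \(\D\) into itself. We have
\[\tau\left(\frac{1-\lambda uX}{1-uX}\right)=1+(1-\lambda)\psi_X(u)=\frac{1-\lambda\eta_X(u)}{1-\eta_X(u)}.\]
We take logarithms, divide by \(1-\lambda\) and compare powers of \(\lambda\). This gives
\begin{equation}\label{Tk}
\sum_{j\geq0}c_{jk}(X)u^{j+k+1}=T_k(\eta_X(u)),\qquad T_k(s)=\sum_{l>k}\frac{s^l}{l},\qquad T_k'(s)=\frac{s^k}{1-s}.
\end{equation}
To prove \eqref{momc} we may assume \(\tau(X)\tau(Y)\neq0\). Otherwise we replace \(X\) by \((1-\epsilon)X+\epsilon\), do the same with \(Y\), and let \(\epsilon\to0\). Let \(\phi_X(s)=s/\eta_X^{-1}(s)\), the reciprocal of the \(S\)-transform at \(s/(1-s)\). Voiculescu's theorem \cite{V87} says that \(\phi_{XY}=\phi_X\phi_Y\). Write \([s^j]\) for the coefficient of \(s^j\). The B\"urmann--Lagrange formula, applied to \eqref{Tk} and to \(\psi_{XY}=\eta_{XY}/(1-\eta_{XY})\), yields for \(j+k=n-1\)
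\[c_{jk}(X)=\frac1n[s^j]\frac{\phi_X(s)^n}{1-s},\qquad\tau((XY)^n)=\frac1n[s^{n-1}]\,\frac{\phi_X(s)^n}{1-s}\cdot\frac{\phi_Y(s)^n}{1-s}.\]
This proves \eqref{momc}, and \eqref{momd} follows from it by \eqref{cd}.
\end{proof}

Moments only describe a neighborhood of infinity. The invariance of the kernel allows us to continue \eqref{momd} to the whole half-plane by moving a circle.

\begin{theorem}\label{contour}
In case (M) or (A), let \(\mu\) and \(\nu\) be compactly supported and let \(z\in\HH\). There is a circle \(C\) that strictly separates \(\supp\mu\) from \(\sigma_z(\supp\nu)\), and for every such circle
\begin{equation}\label{contourformula}
\int\log(z-y)\,d\Delta(y)=\frac1{4\pi^2}\int_C\int_CK_\mu(u,v)\,K_\nu(\sigma_zv,\sigma_zu)\,\frac{du\,dv}{(u-v)^2},
\end{equation}
where both copies of \(C\) have the same orientation.
\end{theorem}

\begin{proof}
Let both supports lie in \([-M,M]\). In case (M) the two sets are contained in \([0,M]\) and in the ray \(z\,[1/M,\infty]\). In case (A) they are contained in two disjoint segments. In either case a suitable large disc contains the first set and stays away from the second.

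The integrand is holomorphic near \(C\times C\), because the kernels vanish on the diagonal. The separating circles are the zero sets of those Hermitian forms in homogeneous coordinates that are negative on the first set and positive on the second. These forms make up a convex set. By Cauchy's theorem the integral is therefore independent of \(C\). A circle that works for \(z\) also works for nearby points, so the integral is holomorphic in \(z\in\HH\).

In case (M) it now suffices to take \(|z|>M^2\) and the circle \(|u|=R\) with \(M<R<|z|/M\). Put \(X=Rb/z\), \(Y=a/R\), \(u=R\xi\) and \(v=R\zeta\). The product of the kernels becomes \(\widetilde K_Y(1/\xi,1/\zeta)\widetilde K_X(\zeta,\xi)\). By termwise integration and \eqref{momd}, the right side of \eqref{contourformula} equals
\[-\sum_{j,k\geq0}d_{jk}(X)d_{kj}(Y)=-\sum_{n\geq1}\frac1{nz^n}\int y^n\,d\Delta(y).\]
This is the left side, since \(\Delta\) has total mass zero.

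In case (A) we fix a bounded separating circle \(C\). For small \(\epsilon>0\) we apply case (M) to the operators \(1+\epsilon a\) and \(1+\epsilon b\), the point \(1+\epsilon z\) and the circle \(1+\epsilon C\). After undoing the affine map by \eqref{invariance}, we obtain the right side of \eqref{contourformula} with \((z-y)/(1+\epsilon y)\) in place of \(\sigma_z(y)\). Moreover,
\begin{equation}\label{multtoadd}
\epsilon^{-1}\bigl((1+\epsilon a)^{1/2}(1+\epsilon b)(1+\epsilon a)^{1/2}-1\bigr)\to a+b
\end{equation}
in norm, and the same holds for commuting variables. Letting \(\epsilon\to0\) completes the proof.
\end{proof}

Next we pass to real points and drop the assumption on the supports. Let \(\chi(y)=(y-i)/(y+i)\) be the Cayley transform. For \(u\in\R\) and \(0<\rho<1\) we put \(u_\rho=\chi^{-1}(\rho\chi(u))\in\HH\).

\begin{theorem}\label{main}
Let \(\mu,\nu\) be arbitrary probability measures as in (M) or (A), and let \(x\) be real, with \(x>0\) in case (M). If \(x\) is an atom of neither the free nor the classical convolution, then
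\begin{equation}\label{abel}
\Delta((x,\infty))=\lim_{\rho\to1-}\frac1{4\pi^3}\,\Im\iint_{\R^2}K_\mu(u_\rho,v_\rho)\,K_\nu(\sigma_xv,\sigma_xu)\,\frac{du\,dv}{(u-v)^2},
\end{equation}
where the integral converges absolutely for every \(\rho<1\). If \(\mu\) and \(\nu\) are compactly supported, then for almost every such \(x\)
\begin{equation}\label{real}
\Delta((x,\infty))=\frac1{4\pi^3}\,\Im\iint_{\R^2}K_\mu(u,v)\,K_\nu(\sigma_xv,\sigma_xu)\,\frac{du\,dv}{(u-v)^2},
\end{equation}
again with an absolutely convergent integral.
\end{theorem}

\begin{proof}
\emph{Step 1: a maximal estimate.} Let \(f\) be holomorphic in \(\D\) with \(|\Im f|\leq\pi\) and \(|f(0)|\leq\epsilon\leq\pi\). Suppose that \(\Im f\leq\epsilon\) everywhere or that \(\Im f\geq-\epsilon\) everywhere. The mean value property gives \(\int|\Im f|\,dm\leq3\epsilon\), and hence \(\int|\Im f|^p\,dm\leq3\pi^{p-1}\epsilon\). The theorem of M.~Riesz on conjugate functions and the Hardy--Littlewood maximal theorem then yield
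\begin{equation}\label{riesz}
\int\sup_{\rho<1}|f(\rho\zeta)|^p\,dm(\zeta)\leq C_p\,\epsilon,\qquad1<p<\infty.
\end{equation}
Now let \(X\) be unitary and \(0<|\theta|<\pi\). The identity
\[\frac{1-e^{i\theta}w}{1-w}=e^{i\theta/2}\left(\cos\frac\theta2-i\sin\frac\theta2\cdot\frac{1+w}{1-w}\right)\]
shows that \eqref{riesz} applies with \(\epsilon=|\theta|/2\) to \(f(\zeta)=\log\tau\bigl((1-e^{i\theta}\zeta X)/(1-\zeta X)\bigr)\). This includes scalar \(X\), so Minkowski's inequality handles the second term of \eqref{invariantkernel}. Consequently the maximal function \(N_X(\zeta,\xi)=\sup_{\rho<1}|\widetilde K_X(\rho\zeta,\rho\xi)|\) satisfies
\[\int N_X(\zeta,e^{i\theta}\zeta)^p\,dm(\zeta)\leq C_p|\theta|.\]
Taking \(p=2\) and \(p=4/3\), we obtain
\begin{equation}\label{maximal}
N_X\in L^2(m\otimes m),\qquad|\zeta-\xi|^{-3/2}N_X\in L^1(m\otimes m).
\end{equation}

\emph{Step 2: evaluation of the integral.} Put \(U=\chi(a)\) and \(V_z=\chi(\sigma_z(b))\), so that
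\[V_z=\frac{z-ib}{z+ib}\quad\text{in case (M)},\qquad V_z=\frac{z-b-i}{z-b+i}\quad\text{in case (A)}.\]
This operator is a contraction for \(z\in\HH\), and it is unitary for real \(z\) (with \(z\neq0\) in case (M)). Let \(\hat U,\hat V_z\) be the same functions of two classically independent random variables with laws \(\mu,\nu\). For these, \(\tau\) denotes the expectation.

We substitute \(\zeta=\chi(u)\) and \(\xi=\chi(v)\). The real involution \(\sigma_x\) interchanges the two half-planes. Therefore \eqref{invariance} and complex conjugation give, almost everywhere,
\[K_\mu(u_\rho,v_\rho)=\widetilde K_{U^{\ast}}(\rho\zeta,\rho\xi),\qquad K_\nu(\sigma_xv,\sigma_xu)=\lim_{\rho'\to1-}\overline{\widetilde K_{V_x^{\ast}}(\rho'\xi,\rho'\zeta)}.\]
Furthermore \(du\,dv/(u-v)^2=4\pi^2\,dm(\zeta)\,dm(\xi)/|\zeta-\xi|^2\). For fixed \(\rho\) the first kernel is \(O(|\zeta-\xi|^2)\). By \eqref{maximal} the integral in \eqref{abel} converges absolutely and commutes with the limit in \(\rho'\). Parseval's formula and \eqref{momd} show that this integral, divided by \(4\pi^2\), equals
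\[-\sum_{n\geq1}\rho^{n}\sum_{j+k=n-1}d_{jk}(U^{\ast})d_{kj}(V_x)=g_\rho(x),\]
where
\begin{equation}\label{grho}
g_\rho(z)=\tau\log(1-\rho U^{\ast}V_z)-\tau\log(1-\rho\hat U^{\ast}\hat V_z).
\end{equation}
By the spectral theorem, \(|\Im g_\rho(x)|\leq\pi\) and, with the convention \(\arg0=0\),
\[\lim_{\rho\to1-}\Im g_\rho(x)=S(x):=\tau\arg(1-U^{\ast}V_x)-\tau\arg(1-\hat U^{\ast}\hat V_x).\]
The bound and the limit also hold for negative \(x\) in case (M).

\emph{Step 3: identification of the limit.} We have to show that \(S(x)=\pi\Delta((x,\infty))\). Direct multiplication gives
\begin{equation}\label{factor}
1-U^{\ast}V_z=\begin{cases}2i\,(i-a)^{-1}(z-ab)(z+ib)^{-1}&\text{in case (M)},\\2i\,(i-a)^{-1}(z-a-b)(z-b+i)^{-1}&\text{in case (A)},\end{cases}
\end{equation}
and likewise for the commuting variables.

Assume first that \(a\) and \(b\) are bounded. For \(z\in\HH\) the operator \eqref{factor} is invertible, and its spectrum lies in the disc \(|w-1|\leq1\). So \eqref{grho} also defines a holomorphic function \(g_1\) on \(\HH\), and \(g_\rho\to g_1\) pointwise. We differentiate \(g_1\) by means of the rule \((\tau\log T)'=\tau(T^{-1}T')\). The outer factors in \eqref{factor} contribute equally to the free and to the commuting term, and we are left with
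\[g_1'(z)=\int\frac{d\Delta(y)}{z-y}.\]
As \(z\to i\infty\) we have \(V_z\to1\), and hence \(g_1(z)\to0\). Thus \(g_1(z)=\int\log(z-y)\,d\Delta(y)\), whose imaginary part is the Poisson integral of \(\pi\Delta((x,\infty))\). On the other hand, each \(\Im g_\rho\) is bounded and harmonic, so it is the Poisson integral of its boundary values. By dominated convergence \(\Im g_1\) is the Poisson integral of \(S\). This proves the claim for bounded operators and almost every \(x\).

Now let \(a,b\) be arbitrary and let \(x\) be an atom of neither convolution. The identity \eqref{factor} holds in the algebra of affiliated operators, where an element is invertible exactly when its kernel is trivial. In case (M), the invertibility of \(x-a^{1/2}ba^{1/2}\) implies that of \(x-ab\), because \(x\neq0\). So in both cases the distributions of \(U^{\ast}V_x\) and \(\hat U^{\ast}\hat V_x\) have no mass at \(1\), the only discontinuity of \(\arg(1-w)\) on the circle.

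Replace \(a,b\) by \(a1_{\{|a|\leq N\}}\) and \(b1_{\{|b|\leq N\}}\), and choose points \(x_N\to x\) at which the claim holds for the truncated pairs. The corresponding unitaries converge in \(L^2(\tau)\), so the distributions of their products converge weakly. The convolutions converge weakly as well \cite{BV93}. Both sides of the claim therefore pass to the limit, and \eqref{abel} follows.

\emph{Step 4: absolute convergence.} Let the supports be compact, and let \(I\) be a compact interval, contained in \((0,\infty)\) in case (M). By dominated convergence, \eqref{real} follows once we know that
\begin{equation}\label{majorant}
N_{U^{\ast}}(\zeta,\xi)\,|K_\nu(\sigma_xv,\sigma_xu)|\,|\zeta-\xi|^{-2}
\end{equation}
is integrable on the torus for almost every \(x\in I\). Away from the diagonal this follows from \eqref{maximal} and the Cauchy--Schwarz inequality. By compactness it remains to consider a neighborhood of a single point \(u=v=u_0\in\R\cup\{\infty\}\).

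If \(u_0\notin\supp\mu\), then \(\widetilde K_{U^{\ast}}\) is holomorphic near all points \((\rho\chi(u_0),\rho\chi(u_0))\) with \(0\leq\rho\leq1\). Hence \(N_{U^{\ast}}=O(|\zeta-\xi|^2)\) locally, and \eqref{majorant} is integrable there. If \(u_0\in\supp\mu\), it suffices by \eqref{maximal} and Tonelli's theorem to show that
\begin{equation}\label{slice}
\int_I|K_\nu(\sigma_xv,\sigma_xu)|\,dx\leq C|u-v|^{1/2}
\end{equation}
for almost all \(u,v\) near \(u_0\).

In case (M) with \(u_0=0\), the points \(\sigma_xu,\sigma_xv\) are close to \(\infty\notin\supp\nu\), and the integrand is \(O(|u-v|^2)\). In all other cases \(\sigma_zu\) and \(\sigma_zv\) lie in \(\HH\) for \(z\in\HH\). We can then compute \(K_\nu(\sigma_zv,\sigma_zu)\) from \eqref{invariantkernel} with \(q(y)=1+(u-v)e_y(z)\), where
\[e_y(z)=\frac{y}{vy-z}\quad\text{in case (M)},\qquad e_y(z)=\frac1{y+v-z}\quad\text{in case (A)}.\]
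For \(y\in\supp\nu\) we have \(\Im e_y\geq0\) on \(\HH\), and \(|e_y(i)|\) is uniformly bounded. So \eqref{riesz} applies with \(\epsilon=C|u-v|\) to \(\log q(y)\) and to \(\log\int q\,d\nu\), regarded as functions of \(\chi(z)\). The choice \(p=2\) gives \eqref{slice}.
\end{proof}

\begin{remark}
The kernel of a measure is determined explicitly by its logarithmic potential and the derivative of that potential. Theorem \ref{contour} can therefore be iterated. After \(r-1\) steps it gives the Stieltjes transform of \(\mu_1\boxtimes\cdots\boxtimes\mu_r\), for arbitrary compactly supported factors, by finitely many integrations and differentiations.
\end{remark}

\begin{remark}
For real arguments, the imaginary part of the first term in \eqref{kernel} is \(\pi\) times Krein's spectral shift function of a rank one perturbation of strength \(u-v\). The kernel vanishes identically if \(F_\mu(u)=1/(u-\alpha)\) on \(\HH\), that is, for point masses and Cauchy distributions. In this case \eqref{introadd} reduces to the known identity \(\mu\boxplus\nu=\mu\ast\nu\).
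\end{remark}

\section{Distance between free and classical convolution in terms of entropy}

Let \(\mathcal E\) be the class of probability measures \(\mu\) on \(\R\) that satisfy \(\int\log(1+|y|)\,d\mu(y)<\infty\) and have a density \(f\) with \(f\log f\in L^1(\R)\). The integral in \eqref{real} is a pairing in the space \(L^2(du\,dv/(u-v)^2)\), and we now compute the norm of the kernel in that space.

\begin{theorem}\label{plancherel}
For \(\mu\in\mathcal E\) the quantity \(\delta(\mu)\) is finite and the identity \eqref{delta} holds. Moreover, \(K_\mu(u_\rho,v_\rho)\) converges to \(K_\mu(u,v)\) in \(L^2(du\,dv/(u-v)^2)\) as \(\rho\to1-\).
\end{theorem}

\begin{proof}
Let \(U=\chi(a)\), and write \(c_{jk}\), \(d_{jk}\) and \(\eta\) for the quantities belonging to \(X=U^{\ast}\). On \(\D\) we consider
\[E(s)=\sum_{k\geq0}|T_k(s)|^2,\qquad P(s)=\Re\frac{1+s}{1-s}=\frac{1-|s|^2}{|1-s|^2}.\]
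The function \(P\) is harmonic with \(\partial P=(1-s)^{-2}\). Hence
\[\partial\bar\partial E=\sum_{k\geq0}\frac{|s|^{2k}}{|1-s|^2}=\frac1{(1-|s|^2)|1-s|^2}=\frac{|\partial P|^2}{P}=\partial\bar\partial(P\log P).\]
So \(E-P\log P\) is harmonic, and it vanishes at the origin. The same is true of its composition with \(\eta\). The function \(p_\rho(\zeta)=P(\eta(\rho\zeta))\) is the Poisson integral of the distribution of \(U\). From \eqref{Tk}, Parseval's formula and the mean value property we obtain
\[\sum_{j,k\geq0}\rho^{2(j+k+1)}|c_{jk}|^2=\int E(\eta(\rho\zeta))\,dm(\zeta)=\int p_\rho\log p_\rho\,dm.\]
By Jensen's inequality and Fatou's lemma, the right side tends to the relative entropy \(D(U)\) of the distribution of \(U\) with respect to \(m\). Since \(m\) is the image of the density \(1/(\pi(1+y^2))\) under \(\chi\), this means that
\begin{equation}\label{normc}
\sum_{j,k\geq0}|c_{jk}|^2=D(U)=-H(\mu)+\log\pi+\int\log(1+y^2)\,d\mu(y)<\infty.
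\end{equation}
By \eqref{cd} we then have
\begin{equation}\label{normd}
\sum_{j,k\geq0}|d_{jk}|^2=D(U)-\sum_{n\geq1}\frac{|\tau(U^n)|^2}{n}.
\end{equation}
In particular the last series converges. For \(|w|=1\) the quantity \(|1-\rho w|^2/\rho\) decreases to \(|1-w|^2\) as \(\rho\to1-\), so monotone convergence gives
\begin{align*}
\sum_{n\geq1}\frac{|\tau(U^n)|^2}{n}&=-\iint\log|\chi(x)-\chi(y)|\,d\mu(x)\,d\mu(y)\\
&=-\iint\log|x-y|\,d\mu(x)\,d\mu(y)-\log2+\int\log(1+y^2)\,d\mu(y).
\end{align*}
It follows that \(\sum|d_{jk}|^2=\delta(\mu)\). Finally, with \(\zeta=\chi(u)\) and \(\xi=\chi(v)\),
\[\frac{K_\mu(u_\rho,v_\rho)}{\zeta-\xi}=\sum_{j,k\geq0}\rho^{j+k+1}d_{jk}\zeta^j\xi^k,\]
and both assertions follow from Parseval's formula on the torus.
\end{proof}

\begin{remark}
The inequality \(\delta(\mu)\geq0\) is the sharp logarithmic Hardy--Littlewood--Sobolev inequality on the line, due to Carlen and Loss \cite{CL} and Beckner \cite{Beckner}. Lower bounds for its deficit are given in \cite{Carlen}. Theorem \ref{plancherel} identifies the deficit exactly. The functional \(\delta\) is invariant under affine maps. Its values at the semicircle law, the Marchenko--Pastur law on \([0,4]\) and the arcsine law are \(1/4\), \(1/2\) and \(\log2\).
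\end{remark}

\begin{theorem}\label{inequalities}
Let \(\mu,\nu\in\mathcal E\).
\begin{itemize}
\item[(i)] Formula \eqref{real} holds with an absolutely convergent integral for every \(x>0\) in case (M), and for every real \(x\) in case (A). We have
\begin{equation}\label{kolmogorov}
\sup_x|\Delta((x,\infty))|\leq\frac1\pi\sqrt{\delta(\mu)\,\delta(\nu)},
\end{equation}
and in neither case can \(1/\pi\) be replaced by a smaller constant.
\item[(ii)] For every real \(x\) we have
\begin{equation}\label{HLS}
\int\log|x-y|\,d(\mu\boxplus\nu)(y)\geq\frac{H(\mu)+H(\nu)}2-\log2\pi.
\end{equation}
Equality holds if and only if \(\mu\) is a Cauchy distribution and \(\nu\) is its image under \(y\mapsto x-y\).
\end{itemize}
\end{theorem}

\begin{proof}
The free convolutions of two measures without atoms have no atoms \cite{BV98,Bel}, and the same is true of the classical ones. So \eqref{abel} holds for every \(x\). The substitution \((u,v)\mapsto(\sigma_xv,\sigma_xu)\) preserves \(du\,dv/(u-v)^2\). Theorem \ref{plancherel} and the Cauchy--Schwarz inequality now give \eqref{real} and \eqref{kolmogorov}.

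To see that the constant is optimal, we begin with case (A) and \(x=0\). For small \(\epsilon>0\) we choose \(\mu,\nu\) such that \(U\) and \(V_0\) have the densities \(1+2\epsilon\Re\zeta^2\) and \(1+2\epsilon\Im\zeta^2\) with respect to \(m\). Both unitaries have trace zero, so freeness gives \(\tau((U^{\ast}V_0)^n)=0\) for all \(n\geq1\). The product \(\tau(U^{\ast n})\tau(V_0^n)\) equals \(i\epsilon^2\) for \(n=2\) and vanishes for all other \(n\geq1\). By \eqref{grho} and \eqref{normd},
\[\Delta((0,\infty))=\frac{\epsilon^2}{2\pi},\qquad\delta(\mu)=\delta(\nu)=\frac{\epsilon^2}2+O(\epsilon^4).\]
This settles case (A). These measures have densities comparable to a Cauchy density. If we condition them on \([-N,N]\) and let \(N\to\infty\), the values of \(\delta\) converge by dominated convergence, and \(\Delta((0,\infty))\) converges by weak continuity. Hence the constant is already optimal for bounded \(a,b\). Passing from such a pair to \(1+ta\) and \(1+tb\) does not change \(\delta\). By \eqref{multtoadd}, the multiplicative quantity \(\Delta((1,\infty))\) tends to the additive quantity \(\Delta((0,\infty))\) as \(t\to0+\). This settles case (M).

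For (ii) we write \(V=V_x\). The coefficients \(c_{jk}\) of \(U^{\ast}\) and \(V^{\ast}\) are square summable by \eqref{normc}. From \eqref{momc} and monotone convergence we obtain
\begin{align*}
\tau\log|1-U^{\ast}V|&=-\Re\sum_{j,k\geq0}c_{jk}(U^{\ast})\overline{c_{kj}(V^{\ast})}\\
&=-\frac{D(U)+D(V)}2+\frac12\sum_{j,k\geq0}|c_{jk}(U^{\ast})-c_{kj}(V^{\ast})|^2.
\end{align*}
The Fuglede--Kadison determinant \(\exp\tau\log|T|\) is multiplicative on the affiliated operators with \(\tau\log^+|T|<\infty\), see \cite{HS}. So \eqref{factor} gives
\[\tau\log|1-U^{\ast}V|=\log2+\tau\log|x-a-b|-\tfrac12\tau\log(1+a^2)-\tfrac12\tau\log(1+(x-b)^2).\]
Inserting \eqref{normc} for \(U\) and for \(V\), we arrive at
\[\tau\log|x-a-b|=\frac{H(\mu)+H(\nu)}2-\log2\pi+\frac12\sum_{j,k\geq0}|c_{jk}(U^{\ast})-c_{kj}(V^{\ast})|^2,\]
which proves \eqref{HLS}.

Put \(\alpha(u)=\psi_{U^{\ast}}(u)/u\) and \(\beta(u)=\psi_{V^{\ast}}(u)/u\). By the definition of the coefficients, the last sum vanishes if and only if
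\[(1+(u-v)\alpha(u))(1-(u-v)\beta(v))=1,\]
that is, \(\alpha(u)-\beta(v)=(u-v)\alpha(u)\beta(v)\). Setting \(v=u\) and then \(v=0\) gives \(\alpha(u)=\beta(u)=\alpha(0)/(1-\alpha(0)u)\), and these functions do solve the equation. As the distributions have densities, this says that \(U\) and \(V\) are distributed according to the same Poisson kernel. Equivalently, \(a\) and \(x-b\) have the same Cauchy distribution.
\end{proof}

\section{Density of singular values of products of any number of matrices with finite spectra}

We now let \(\mu_1,\ldots,\mu_r\) be finitely supported probability measures on \([0,\infty)\), none of them concentrated at the origin. Like Neuschel \cite{Neu}, we locate a single root by integrating a logarithm along the boundary of a region. This principle goes back to Jensen's formula; see also \cite{BS}. The equation we use collects all branches of all \(S\)-transforms. In logarithmic coordinates it turns out to have exactly one root in a half-plane, whatever the measures are.

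Let \(A_j\) be the diagonal matrix of the distinct positive atoms \(y\) of \(\mu_j\), and let \(v_j\) be the column vector with entries \(\sqrt{y\,\mu_j(\{y\})}\). For \(\Im t\leq0\) we define
\[L(t)=\sum_{j=1}^rI\otimes\cdots\otimes\log\left(A_j+\frac{v_jv_j^{T}}{t-1}\right)\otimes\cdots\otimes I-(r-1)\log\left(\frac t{t-1}\right)I,\]
where the matrix logarithm stands in the \(j\)-th place and all arguments are taken in \([0,\pi]\). Finitely many real \(t\) are excluded, and \(t=\infty\) is allowed.

\begin{theorem}\label{many}
Let \(Z\) be the finite set of products \(y_1\cdots y_r\) with \(y_j\in\supp\mu_j\). On \((0,\infty)\setminus Z\) the measure \(\mu=\mu_1\boxtimes\cdots\boxtimes\mu_r\) is absolutely continuous with density
\begin{equation}\label{manyformula}
\frac{d\mu}{dx}(x)=\frac1{2\pi^2x}\lim_{R\to\infty}\int_{-R}^R\log\left|\frac{\det(\log x-L(t))}{\det(\log x-L(\infty))}\right|dt.
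\end{equation}
\end{theorem}

\begin{proof}
Put \(w(z)=zF_\mu(z)\) and
\[w_j(\omega)=\omega F_{\mu_j}(\omega)=1+v_j^T(\omega-A_j)^{-1}v_j.\]
The eigenvalues of \(A_j+v_jv_j^T/(t-1)\) are the roots \(\omega\) of \(w_j(\omega)=t\). The rational function \(w_j\) interchanges the two half-planes and has no critical points on \(\R\cup\{\infty\}\). So the roots lie in \(\HH\) when \(\Im t<0\). Near every \(t_0\in\R\cup\{\infty\}\) they are meromorphic in \(t\) and real for real \(t\). The eigenvalues of \(L(t)\) are the numbers
\[\lambda(t)=\sum_{j=1}^r\log\omega_j(t)-(r-1)\log\frac t{t-1},\]
where each \(\omega_j(t)\) runs through the roots of \(w_j(\omega)=t\). The function \(\Phi(\zeta,t)=\det(\zeta-L(t))\) is holomorphic for \(\Im t<0\). We claim that for \(0<\Im\zeta<\pi\) it has exactly one zero in this half-plane, counted with multiplicity, namely \(t=w(e^{\zeta})\).

At \(t=\infty\) every \(\lambda\) is holomorphic and takes a real value. Near a real point \(t_0\) it is the sum of \(N\log(t-t_0)\) and a holomorphic function, where \(N\) is an integer that vanishes except at finitely many \(t_0\). If \(N=0\), then \(\Im\lambda(t_0)\in\pi\mathbb Z\). If \(N\neq0\), then \(|\Re\lambda(t)|\to\infty\) as \(t\to t_0\). Hence, for \(\zeta\) in a compact part of the strip, the zeros of \(\Phi(\zeta,\cdot)\) stay in a compact part of the open half-plane. By the argument principle their number does not depend on \(\zeta\).

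We count them for \(\zeta=s+i\pi/2\) with \(s\to+\infty\). Solutions of \(\lambda(t)=\zeta\) can then accumulate only at points where \(N<0\), and the only candidates are \(t_0=0\) and \(t_0=1\).

At \(t_0=0\) all roots are nonnegative, because \(w_j>0\) on the negative axis. A root that vanishes there is asymptotic to a positive multiple of \(t/(t-1)\), because \(w_j'(0)<0\). Hence
\[\Im\lambda(t)=N\arg\frac t{t-1}+o(1),\qquad t\to0.\]
For \(N<0\) this cannot equal \(\pi/2\), so no zero approaches the origin.

At \(t_0=1\) exactly one root has a pole for each \(j\). The pole is simple, with positive residue. Thus \(N<0\) occurs only when this root is chosen for every \(j\). For that choice Voiculescu's theorem says that
\[e^{\lambda(t)}=\left(\frac{t-1}t\right)^{r-1}\omega_1(t)\cdots\omega_r(t)\]
is the local inverse of \(w\) at infinity. Moreover \(\Im\lambda(t)=\arg\frac1{t-1}+o(1)\), so near \(t=1\) the equation \(\lambda(t)=\zeta\) is equivalent to \(e^{\lambda(t)}=e^\zeta\). For large \(s\) it has the single simple solution \(t=w(e^\zeta)\). Since \(w\) maps \(\HH\) into the lower half-plane, the identity theorem gives \(\Phi(\zeta,w(e^\zeta))=0\) throughout the strip. This proves the claim.

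Write \(t_{\ast}=w(e^\zeta)\) and \(\Phi(\zeta,t)/\Phi(\zeta,\infty)=1+\beta(\zeta)/t+O(t^{-2})\). The function
\[\log\left(\frac{\Phi(\zeta,t)}{\Phi(\zeta,\infty)}\cdot\frac{t-\overline{t_{\ast}}}{t-t_{\ast}}\right)=\frac{\beta(\zeta)+2i\,\Im t_{\ast}}t+O(t^{-2})\]
is holomorphic in the lower half-plane. It extends continuously to the real line except at finitely many points \(t_0\), where it is \(O(\log\log(1/|t-t_0|))\). We apply Cauchy's theorem to a large half-disc and take real parts. This gives
\begin{equation}\label{jensen}
\lim_{R\to\infty}\int_{-R}^R\log\left|\frac{\Phi(\zeta,t)}{\Phi(\zeta,\infty)}\right|dt=-\pi\,\Im\beta(\zeta)-2\pi\,\Im w(e^\zeta).
\end{equation}

Finally let \(\zeta=\log x+i\epsilon\) with \(x\in(0,\infty)\setminus Z\) and \(\epsilon\to0+\). Since \(\Phi(\log x,\infty)\neq0\), the expansion at \(t=\infty\) is uniform in \(\epsilon\), and \(\beta(\log x)\) is real. For real \(t\) we have \(\Im\lambda(t)\in\pi\mathbb Z\). The term \(\log|\zeta-\lambda(t)|\) therefore decreases with \(\epsilon\) where \(\lambda(t)\) is real, and converges uniformly elsewhere. By monotone convergence, the left side of \eqref{jensen} tends to the integral in \eqref{manyformula}, whose value lies in \([-\infty,\infty)\). As \(-\Im w\geq0\), this value is finite, and it equals the limit of \(-2\pi\,\Im w(xe^{i\epsilon})\).

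The function \(-\Im w/\pi\) is the Poisson integral of the measure \(y\,d\mu(y)\). Its nontangential limit equals \(x\,d\mu/dx\) almost everywhere, and is infinite almost everywhere with respect to the singular part. Both assertions of the theorem follow.
\end{proof}

\begin{remark}
Atoms at the origin are allowed in Theorem \ref{many}, so the matrices \(B_j\) in \eqref{product} may be projections of any relative rank. The theorem thus covers products in which truncated unitary matrices alternate with arbitrary matrices whose limiting singular value distributions have finite support.
\end{remark}

\end{document}
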